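# On the Limits of Muon under Low-Rank Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network Hessians tend to have rapidly decaying spectra, and this has been proposed as a reason for the success of Muon. For matrix objectives whose curvature is bounded by an $r\times r$ matrix $\Lambda$, Shen et al. showed that Muon finds an $\epsilon$-nuclear norm stationary point with $O(r\operatorname{tr}\Lambda\cdot\sigma^2\Delta\epsilon^{-4})$ stochastic gradients. We determine, for every $\Lambda$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$, how far the coefficient $r\operatorname{tr}\Lambda$ can be lowered. For Muon with constant hyperparameters it is tight. For orthogonally equivariant methods, which include Muon and Shampoo, the best coefficient is $(\operatorname{tr}\Lambda\cdot\max_k k^3\lambda_k)^{1/2}$ up to logarithms, and clipping the singular values of the momentum buffer attains it. For arbitrary methods it is $(\operatorname{tr}\Lambda^{1/2})^2$, which can be attained without knowing $\Lambda$. Hence Muon can be suboptimal by a factor of order $r$ under low-rank curvature, and every equivariant method by a factor of order $\sqrt r$.

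## 1 Introduction

Muon (Jordan et al., 2024) trains a weight matrix by moving along the polar factor of its momentum. Shen et al. (2025) connect its performance to the shape of the Hessian. They consider objectives with $-I\otimes\Lambda\preceq\nabla^2f\preceq I\otimes\Lambda$, initial gap $\Delta$ and gradient variance $\sigma^2$. To reach nuclear norm stationarity, their bound for Muon uses $r\operatorname{tr}\Lambda\cdot\sigma^2\Delta\epsilon^{-4}$ samples, while the standard bound for SGD uses $r^2\|\Lambda\|_{\rm op}\cdot\sigma^2\Delta\epsilon^{-4}$. When $\Lambda$ is close to low rank, Muon saves one factor of $r$.

The other factor of $r$ remains however quickly the spectrum decays. It could come from the analysis, from the algorithm, or from the problem. Existing optimality results for Muon do not decide this, since they describe curvature by one number.

We show that the factor comes from the algorithm, and we find what can replace it. The table gives the coefficient of $\sigma^2\Delta\epsilon^{-4}$ for small $\epsilon$. Each row has upper and lower bounds for every $\Lambda$. They match up to absolute constants in the first and last rows, and up to $O(\log^{5/2}(2r))$ in the middle row.

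| Methods | Coefficient | $\Lambda=\operatorname{diag}(1,r^{-2},\dots,r^{-2})$ | $\lambda_k=k^{-3}$ |
|---|---|---|---|
| Muon, constant hyperparameters | $r\operatorname{tr}\Lambda$ | $r$ | $r$ |
| Equivariant methods | $(\operatorname{tr}\Lambda\cdot\max_kk^3\lambda_k)^{1/2}$ | $\sqrt r$ | $1$ |
| All methods | $(\operatorname{tr}\Lambda^{1/2})^2$ | $1$ | $1$ |

Like Muon, the algorithms for the last two rows are tuned with scalars and are not given the eigenvectors of $\Lambda$.

## 2 Related Work

The smoothness model is that of An et al. (2025), and the bound we start from is Corollary 4.8 combined with Lemma 4.12 of Shen et al. (2025).

**Optimality of Muon.** Hübler et al. (2026) and Zhang and Lin (2026) prove matching upper and lower bounds for Muon-type methods under spectral norm smoothness and heavy-tailed noise. Tao et al. (2026) obtain tight bounds for Muon under a matrix-valued noise bound and separate it from SGD with momentum. In these works the curvature is a single smoothness constant. The three coefficients in our table coincide when $\Lambda$ is a multiple of the identity, so our improvements are consistent with that optimality. Du and Su (2026) study a preconditioned form of Muon and prove excess-risk lower bounds for a class containing GD and Muon.

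**Sources of the techniques.** Our lower bound for Muon uses the rotating-gradient idea of Tao et al. (2026) and the familiar failure of sign methods under skewed noise (Karimireddy et al., 2019). The other lower bounds build on the chain of Carmon et al. (2020) and the stochastic oracle of Arjevani et al. (2023). Dividing a budget among independent hard instances also appears in Jiang et al. (2025).

The clipped momentum method is projected online gradient descent on the updates, as in Cutkosky et al. (2023), analyzed against a moving comparator as in Zinkevich (2003). The new ingredient is a comparator adapted to the spectrum of $\Lambda$. Fitting a preconditioner from random probes goes back to Li (2018), and our use of matrix geometric means is inspired by operator scaling (Allen-Zhu et al., 2018).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the nuclear, spectral and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector. For $A\succ0$, let $\|X\|_A^2=\operatorname{tr}(XAX^\top)$. Vectorization is by rows, so this quadratic form has matrix $I\otimes A$. The Frobenius projection $\Pi$ onto $\{\|X\|_{\rm op}\le1\}$ replaces each singular value $s$ by $\min\{s,1\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

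### 3.1 Optimization problem

We minimize $f:\mathbb R^{m\times r}\to\mathbb R$, where $m\ge r$, starting from $W_0=0$ with $f(0)-\inf f\le\Delta$.

**Assumption 3.1 ($\Lambda$-smoothness).** For a positive definite $\Lambda\in\mathbb R^{r\times r}$ and all $W,W'$,
$$\|\nabla f(W)-\nabla f(W')\|_{\Lambda^{-1}}\le\|W-W'\|_\Lambda .$$

**Assumption 3.2 (Bounded variance).** A query at $W$ returns a fresh sample $G$ with $\mathbb EG=\nabla f(W)$ and $\mathbb E\|G-\nabla f(W)\|_{\rm F}^2\le\sigma^2$.

An *instance* is a function and an oracle with these properties. The goal is an output with $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$. Put
$$\tau=\operatorname{tr}\Lambda,\qquad \Xi=\max_kk^3\lambda_k,\qquad\Gamma=\sqrt{\tau\Xi},\qquad S=\operatorname{tr}\Lambda^{1/2}.$$
Throughout, $\epsilon\le\min\{\sigma,\sqrt{\tau\Delta}\}$. From $\lambda_k\le\min\{\tau/k,\Xi/k^3\}$ we get $\tau\le1.21\,\Xi$ and $S^2\le16\Gamma\le16r\tau$.

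### 3.2 Muon and equivariant methods

**Algorithm 1 (Muon).** Let $G_t$ be the mean of $B$ samples at $W_t$. Set $M_0=G_0$ and $M_t=\beta M_{t-1}+(1-\beta)G_t$. Update $W_{t+1}=W_t-\eta U_tV_t^\top$, where $U_t,V_t$ are the factors of a compact SVD of $M_t$.

**Definition 3.3.** Consider a method that chooses each query, and its output, as $W_t=\mathcal A_t(G_0,\dots,G_{t-1})$ from the samples received so far. It is *equivariant* if, for every value of its random seed and all orthogonal $U,V$,
$$\mathcal A_t(UG_0V^\top,\dots,UG_{t-1}V^\top)=U\mathcal A_t(G_0,\dots,G_{t-1})V^\top .$$

This includes Muon with any schedules, with weight decay, or with Newton–Schulz iterations. It also includes SGD with momentum, Shampoo (Gupta et al., 2018) and ASGO (An et al., 2025).

## 4 Complexity Analysis

The upper bounds of this section are proved in Appendix B and the lower bounds in Appendix C.

### 4.1 Muon

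The bound of Shen et al. is tight for every spectrum.

**Theorem 4.1.** Let $m\ge3r$ and $\epsilon^2\le cr\lambda_r\Delta$. For every $\eta>0$, $\beta\in[0,1)$ and $B\ge1$, there is an instance on which Algorithm 1 has $\mathbb E\min_{t\le T}\|\nabla f(W_t)\|_*>\epsilon$ whenever
$$BT\le c\,r\tau\,\sigma^2\Delta\epsilon^{-4}.$$

### 4.2 Equivariant methods

The next algorithm stores the spectrally clipped momentum and applies no exponential decay. Like Algorithm 1, it keeps one buffer and computes one SVD per step.

**Algorithm 2 (Clipped momentum).** Set $M_{-1}=0$. With one sample $G_t$ at $W_t$, update
$$M_t=\Pi(M_{t-1}+\gamma G_t),\qquad W_{t+1}=W_t-\eta M_t .$$

**Theorem 4.2.** Let $\ell=1+\lfloor\log_2r\rfloor$. There are $\gamma,\eta$, depending only on $\Gamma,\sigma,\epsilon,\ell$, such that on every instance Algorithm 2 satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le\epsilon$ whenever
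$$T\ge C\ell^{5/2}\,\Gamma\,\sigma^2\Delta\epsilon^{-4}.$$

**Theorem 4.3.** Let $\epsilon^2\le c\Gamma\Delta/r^7$ and let $m$ be sufficiently large. There is one instance on which every equivariant method has $\mathbb E\min_{t\le T}\|\nabla f(W_t)\|_*>\epsilon$ whenever
$$T\le c\,\Gamma\,\sigma^2\Delta\epsilon^{-4}.$$

#### 4.2.1 Comparison with Muon

Estimating a gradient of rank $k$ to nuclear accuracy $\epsilon$ takes about $k\sigma^2/\epsilon^2$ samples. Muon has one averaging window, which must be long enough for rank $r$. It must then move slowly enough that even the most curved directions change little within that window. These two requirements produce the product $r\tau$.

In Algorithm 2, a large gradient component saturates the buffer quickly, while a small one accumulates for longer. The proof treats the eigenvalues with indices near $k$ on their own time scale. For $\lambda_k=k^{-a}$ with $a>1$, the coefficient falls from order $r$ to $r^{\max\{3-a,0\}/2}$, up to logarithms.

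### 4.3 Arbitrary methods

**Theorem 4.4.** Let $\epsilon^2\le cS^2\Delta/r$ and let $m$ be sufficiently large. Every randomized method, even one that knows $\Lambda$, needs $c\,S^2\sigma^2\Delta\epsilon^{-4}$ samples to guarantee $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$.

When $\Lambda$ is known, this bound is easy to match. Use minibatches of variance $\epsilon^2/2$ and the step $-S^{-1}G\Lambda^{-1/2}$. By Lemma A.1, each step lowers $f$ in expectation by at least $(\|\nabla f\|_*^2-\epsilon^2/2)/(2S^2)$.

When $\Lambda$ is unknown, Theorem 4.3 shows that no equivariant processing of the gradients can match it for all spectra. We therefore break the symmetry with occasional random probes. For a finite set $\mathcal H$ of symmetric $r^2\times r^2$ matrices containing $r^{-2}I$, define
$$A(\mathcal H)=\arg\min\{\operatorname{tr}A^{1/2}:\ -I_r\otimes A\preceq H\preceq I_r\otimes A\ \text{ for all }H\in\mathcal H\}.\tag{1}$$
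We state the algorithm in units where $S\le1$ and $\sigma\le1$. Appendix B.2 gives the rescaling.

**Algorithm 3 (Learned square-root preconditioner).** Set $\mathcal H=\{r^{-2}I\}$ and repeat the following for $r^5$ epochs.

1. With $A=A(\mathcal H)$, take $J=\lceil\Delta/r^5\rceil$ steps $W\leftarrow W+D$, where $G$ is a sample at $W$ and
$$D=-\tfrac1{24}\min\{1,4\sqrt r/\|G\|_{\rm F}\}\,GA^{-1/2}.$$
2. Choose one of these steps uniformly and compute its curvature estimate $\widehat H$ by Lemma A.4.
3. Add $\widehat H$ to $\mathcal H$ if $\operatorname{tr}A(\mathcal H\cup\{\widehat H\})^{1/2}\le2$.

Output the starting point of a uniformly chosen step.

**Theorem 4.5.** Given only $\sigma,\Delta,\epsilon$ and a number $S_0\ge S$, the rescaled Algorithm 3 achieves $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$ with
$$O\!\left(S_0^2\,\sigma^2\Delta\epsilon^{-4}+r^{14}\log(2r)\,\sigma^2\epsilon^{-2}\right)$$
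samples, for every $m$.

#### 4.3.1 Comparison with Muon

Learning the curvature costs only a lower-order term in $\epsilon$. Thus Muon's leading coefficient exceeds the optimal one by a factor of order
$$\frac{r\operatorname{tr}\Lambda}{(\operatorname{tr}\Lambda^{1/2})^2}\in[1,r].$$
This ratio is $1$ for a flat spectrum and approaches $r$ as $\Lambda$ approaches rank one. The spectra that most favor Muon's bound over SGD's include those on which Muon is furthest from optimal.

## 5 Conclusions and future directions

We determined the leading stochastic complexity under $\Lambda$-smoothness for Muon, for equivariant methods and for all methods. The equivariant bounds leave a polylogarithmic gap. Theorems 4.3 and 4.4 use a number of rows that grows with $1/\epsilon$, as is usual for dimension-free lower bounds. The overhead in Theorem 4.5 is far too large for practice, and we have not optimized it or analyzed the cost of solving (1). Algorithm 2 has no such overhead, but we have not tested it on neural networks.

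## References

- Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, A. Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. STOC, 2018.
- K. An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Z. Du, W. Su. The Newton–Muon optimizer. arXiv:2604.01472, 2026.
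- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- F. Hiai, D. Petz. The Golden–Thompson trace inequality is complemented. *Linear Algebra Appl.*, 1993.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. COLT, 2025.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- X.-L. Li. Preconditioned stochastic gradient descent. *IEEE Trans. Neural Netw. Learn. Syst.*, 2018.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025; TMLR, 2026.
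- H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

Appendix A contains the auxiliary results, Appendix B the upper bounds, and Appendix C the lower bounds.

## A Lemmas

**Lemma A.1.** For $A\succ0$, we have $\|X\|_A\le\sqrt{\operatorname{tr}A}\,\|X\|_{\rm op}$ and $\|X\|_*\le\sqrt{\operatorname{tr}A}\,\|X\|_{A^{-1}}$. A $\Lambda$-smooth function satisfies
$$|f(W+D)-f(W)-\langle\nabla f(W),D\rangle|\le\tfrac12\|D\|_\Lambda^2,\qquad\|\nabla f(0)\|_{\Lambda^{-1}}^2\le2\Delta .$$
For $C^2$ functions, $\Lambda$-smoothness is equivalent to $\pm\nabla^2f\preceq I\otimes\Lambda$.

The norm inequalities and the equivalence are Lemmas A.1–A.3 of Shen et al. (2025). The display is the usual descent lemma in the Euclidean norm $\|\cdot\|_\Lambda$ and its consequence after minimizing over $D$.

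The next lemma uses the convex envelope construction of Azagra et al. (2018).

**Lemma A.2.** Suppose finitely many triples $(x_t,F_t,g_t)$ satisfy, for all $s,t$,
$$\|g_s-g_t\|\le\kappa\|x_s-x_t\|,\qquad|F_s-F_t-\langle g_t,x_s-x_t\rangle|\le\kappa\|x_s-x_t\|^2 .$$
Then some function $F$ with $8\kappa$-Lipschitz gradient has $F(x_t)=F_t$, $\nabla F(x_t)=g_t$ and $F\ge F_-:=\min_t\{F_t-\|g_t\|^2/(16\kappa)\}$.

*Proof.* Let $l_t(x)=F_t+\langle g_t,x-x_t\rangle$ and $q_t^\pm(x)=l_t(x)\pm4\kappa\|x-x_t\|^2$. With $a=\|x-x_s\|$ and $b=\|x-x_t\|$, the hypotheses give
$$l_s(x)-l_t(x)\le2\kappa(a+b)^2\le4\kappa(a^2+b^2).$$
Hence $u:=\max\{F_-,\max_sq_s^-\}\le v:=\min_tq_t^+$.

Let $\Phi$ be the convex envelope of $v+4\kappa\|\cdot\|^2$, and put $F=\Phi-4\kappa\|\cdot\|^2$. Since $u+4\kappa\|\cdot\|^2$ is convex, $u\le F\le v$. Shifting every point of a convex combination by $\pm h$ gives
$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le16\kappa\|h\|^2.$$
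So $\Phi$ is convex and $16\kappa$-smooth, and $F$ is $8\kappa$-smooth. Finally, $q_t^-\le F\le q_t^+$ fixes the value and gradient at $x_t$. ∎

**Lemma A.3.** Problem (1) has a unique minimizer $A$. If $A'$ is feasible, $\operatorname{tr}A'^{1/2}\le2$ and $A'\not\preceq4A$, then
$$\operatorname{tr}A'^{1/2}\ge\operatorname{tr}A^{1/2}+1/(8r^2).$$

*Proof.* A minimizer $A$ exists by coercivity. Let $A'$ be feasible, and let $Q=A\#A'$ be the geometric mean, that is, the positive definite solution of $QA^{-1}Q=A'$.

We first show that $Q$ is feasible. Congruence by $I\otimes Q^{-1/2}$ sends $I\otimes A$ and $I\otimes A'$ to mutually inverse matrices $P$ and $P^{-1}$. It sends $H\in\mathcal H$ to a symmetric $\widetilde H$ for which $P^{-1/2}\widetilde HP^{-1/2}$ and $P^{1/2}\widetilde HP^{1/2}$ are contractions. Their product is similar to $\widetilde H^2$. Thus $\|\widetilde H\|_{\rm op}\le1$, as required.

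Hiai and Petz (1993) proved that $\operatorname{tr}(e^{pX}\#e^{pY})^{1/p}\le\operatorname{tr}e^{(X+Y)/2}$ for symmetric $X,Y$ and $p>0$. Take $p=2$ and apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$. This gives
$$\operatorname{tr}A^{1/2}\le\operatorname{tr}Q^{1/2}\le\operatorname{tr}(A^{1/4}A'^{1/4}),$$
and hence
$$\|A'^{1/4}-A^{1/4}\|_{\rm F}^2\le\operatorname{tr}A'^{1/2}-\operatorname{tr}A^{1/2}.$$
Uniqueness follows.

If $A'\not\preceq4A$, some unit vector $v$ has $\|A'^{1/2}v\|>2\|A^{1/2}v\|$. Since $A\succeq r^{-2}I$ and both fourth roots have norm at most $\sqrt2$,
$$1/r\le\|A'^{1/2}-A^{1/2}\|_{\rm op}\le2\sqrt2\,\|A'^{1/4}-A^{1/4}\|_{\rm op}.$$
The last two displays prove the claim. ∎

**Lemma A.4.** Suppose $S,\sigma\le1$, and let $W,D$ be given. With $O(r^9\log(2r))$ samples one can compute a symmetric $r^2\times r^2$ matrix $\widehat H$ such that the following hold with probability at least $1-r^{-8}$.

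1. $\pm\widehat H\preceq I\otimes(\Lambda+r^{-2}I)$.
2. For every $A\succeq r^{-2}I$ with $\widehat H\preceq4I\otimes A$,
$$f(W+D)-f(W)-\langle\nabla f(W),D\rangle\le3\|D\|_A^2+2 .\tag{2}$$

*Proof.* Write $D=UX$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns. Let $h(Y)=f(W+UY)$ and $h_\delta(Y)=\mathbb Eh(Y+\delta Z)$, where $Z$ is a standard Gaussian $r\times r$ matrix and $\delta=r^{-3/2}$. Both functions are $\Lambda$-smooth, so
$$\overline H=2\int_0^1(1-s)\nabla^2h_\delta(sX)\,ds$$
satisfies $\pm\overline H\preceq I\otimes\Lambda$.

Draw $Z$, and draw $s$ with density $2(1-s)$. Take samples $G^+$ at $W+U(sX+\delta Z)$ and $G^-$ at $W+sUX$. By Gaussian integration by parts, the symmetric part of
$$\delta^{-1}\operatorname{vec}(U^\top(G^+-G^-))\operatorname{vec}(Z)^\top$$
has mean $\overline H$. Since $\|\Lambda\|_{\rm op}\le\tau\le1$, its expected squared Frobenius norm is at most
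$$\delta^{-2}\,\mathbb E\big[(\delta^2\|Z\|_{\rm F}^2+2)\|Z\|_{\rm F}^2\big]\le5r^5.$$

The mean of $180r^9$ copies is therefore within $r^{-2}/3$ of $\overline H$ with probability at least $3/4$. Form $O(\log(2r))$ such means. Let $\widehat H$ be one that lies within $2r^{-2}/3$ of a majority of them, or any of them if none does. By Hoeffding's inequality, $\|\widehat H-\overline H\|_{\rm F}\le r^{-2}$ with probability at least $1-r^{-8}$. On this event, part 1 holds.

For part 2, note that $\mathbb E\|Z\|_\Lambda^2\le r$. Thus $|h_\delta-h|\le1/2$, and
$$|\langle\nabla h_\delta(0)-\nabla h(0),X\rangle|\le\delta\sqrt r\,\|X\|_{\rm F}\le\|X\|_A\le\tfrac12(1+\|X\|_A^2).$$
By Taylor's formula for $h_\delta$, the left side of (2) is at most $\frac12\overline H[X,X]+\frac32+\frac12\|X\|_A^2$. Now use $\overline H\preceq5I\otimes A$ and $\|X\|_A=\|D\|_A$. ∎

The last lemma builds a chain on two copies of its variables. The copy $z$ carries the large curvature, yet it contributes nothing to the gradient while the two copies agree.

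**Lemma A.5.** Let $K\ge1$ and $N\ge K^5$ be integers, and let $d=K(N+1)$. There is a $C^2$ function $\mathcal F(z,u)$ on $\mathbb R^d\times\mathbb R^d$ such that, with $\phi(x)=\mathcal F(x,x)$:

- (a) $\mathcal F(0,0)-\inf\mathcal F\le Cd$.
- (b) The second derivative of $\mathcal F$ in direction $(\dot z,\dot u)$ is at most $C(K\|\dot z\|^2+\|\dot u\|^2/K)$ in absolute value.
- (c) $\nabla_z\mathcal F(x,x)=0$ and $\nabla_u\mathcal F(x,x)=\nabla\phi(x)$.
- (d) If $x_i=0$ for all $i>q$, then $|\partial_{q+1}\phi(x)|\le C$ and $\partial_i\phi(x)=0$ for $i>q+1$.
- (e) If $x_d=0$, then $\|\nabla\phi(x)\|\ge1/11$.

*Proof.* **One stage.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Following Carmon et al. (2020), put
$$b(x,y)=\Psi(-x)(\pi-2\arctan y)-\Psi(x)(\pi+2\arctan y).$$
Both partial derivatives of $b$ are nonpositive, and $\partial_yb\le-1$ when $|x|\ge1\ge|y|$. Also fix a smooth $b_0(x,s)$ that is supported in $[-1,1]^2$, equals $s$ near the origin, and has $|\partial_xb_0|\le1/2$. A sufficiently narrow cutoff in $s$ achieves this.

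With $R=N/K$ and $x_0=1$, define on $\mathbb R^{N+1}$
$$U^0(x)=\sum_{i=1}^Nb(x_{i-1},x_i)+b_0(x_N,x_{N+1}),\qquad U(x)=U^0(x)-R\arctan\frac{x_{N+1}}R .$$
Choose $D_0\in[N,CN]$ with $|U|\le D_0$. The two-copy version of $U$ is
$$\widehat U(z,u)=U^0(z)+\sum_{i=1}^{N+1}\partial_iU^0(z)\,K\sin\frac{u_i-z_i}K-R\arctan\frac{u_{N+1}}R .$$
At $z=u=x$, its value is $U(x)$, its $z$-gradient is zero, and its $u$-gradient is $\nabla U(x)$.

**Joining the stages.** Split $z,u$ into $K$ consecutive blocks $z^j,u^j\in\mathbb R^{N+1}$, and let $s_j=u^j_{N+1}$. Put
$$a_j=e^{-(\max\{s_j,0\}/R)^4},\qquad\pi_j=\prod_{i<j}(1-a_i),\qquad w_j=\pi_ja_j.$$
The weights $w_j$ are nonnegative and sum to at most $1$. Fix a smooth nonincreasing $h$ with $h=0$ on $[0,\infty)$ and $h'=-1$ on $(-\infty,-1]$. Define
$$V_j=\widehat U(z^j,u^j)+3D_0(K+1-j),\qquad\mathcal F=\sum_{j=1}^Kw_jV_j+\sum_{j=1}^KR\,h(s_j/R).$$
Property (c) follows from the corresponding property of $\widehat U$. Property (a) follows from $|V_j|\le CKN$ and $h\ge0$.

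**Property (b).** Normalize so that $K\|\dot z\|^2+\|\dot u\|^2/K=1$, and let $\nu=u-z$. Then $\|\dot z\|\le K^{-1/2}$ and $\|\dot\nu\|\le2\sqrt K$.

Apart from the arctangent, $\widehat U$ is a sum of $N+1$ terms, each involving at most two consecutive indices. Let $|\cdot|$ denote the norm on those indices. Such a term has first derivative $O(K|\dot z|+|\dot\nu|)$ and second derivative $O(K|\dot z|^2+|\dot z||\dot\nu|+|\dot\nu|^2/K)$. The arctangent, and the sum of the $h$ terms, have second derivative $O(K/R)=O(1)$. Hence $|\dot V_j|\le C\sqrt{KN}$ and $|\ddot V_j|\le C$.

The vector $w$ is affine in each $a_i$ separately and has $\ell_1$ norm at most $1$ on $[0,1]^K$. Therefore
$$\|\dot w\|_1\le2\|\dot a\|_1\le CK/R,\qquad\|\ddot w\|_1\le2\|\ddot a\|_1+4\|\dot a\|_1^2\le CK^2/R^2 .$$
The product rule gives $|\ddot{\mathcal F}|\le C(1+K^{5/2}N^{-1/2}+K^5N^{-1})\le C$.

**Property (d).** Let coordinate $i>q$ lie in block $j$. Since $a_j$ and $h$ have zero derivative at $0$, $\partial_i\phi$ is $w_j$ times the corresponding partial derivative of $U$. This is bounded.

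If $i>q+1$, the preceding coordinate also vanishes. When $i$ starts its block, this gives $s_{j-1}=0$ and so $w_j=0$. Otherwise the partial derivative of $U$ vanishes, because $b=0$ and $b_0=s$ near the origin.

**Property (e).** Since $a_K=1$, there is a first $j$ with $a_j\ge1/(2K)$, and $\pi_j\ge1/2$. Let
$$\overline V=\sum_{i>j}a_iV_i\prod_{j<l<i}(1-a_l).$$
When $z=u$, the bound $|U|\le D_0$ gives $V_j-\overline V\ge D_0$. We have
$$\partial_{s_j}\phi=w_j\,\partial_{N+1}U(x^j)+\pi_j\frac{da_j}{ds_j}(V_j-\overline V)+h'(s_j/R).$$
The last two terms are always nonpositive. The first is nonpositive when $|s_j|\ge1$ or $|x^j_N|\ge1$. There are three cases.

- If $s_j\le-R$, the third term is $-1$.
- If $s_j\ge R$, then $da_j/ds_j\le-4a_j/R\le-2/N$, so the second term is at most $-1$.
- If $|s_j|<R$, then $w_j\ge1/(2e)$. If some $i\le N$ has $|x_i^j|<1$, the partial derivative of $\phi$ at the first such index is at most $-w_j/2$. Otherwise $\partial_{s_j}\phi\le-w_j/2$.

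In every case $\|\nabla\phi\|\ge1/(4e)>1/11$. ∎

## B Upper Bounds

### B.1 Proof of Theorem 4.2

**The comparator.** For $0\le j<\ell$, let $P_j$ project onto the eigenvectors of $\Lambda$ with indices in $[2^j,2^{j+1})$. Its rank is at most $2^j$. For $\theta>0$, define
$$\psi_j(g)=\Pi(2^jgP_j/\theta),\qquad\psi(g)=\ell^{-1/2}\sum_j\psi_j(g).$$
The rows of $\psi_j(g)$ lie in the range of $P_j$. Hence $\psi\psi^\top=\ell^{-1}\sum_j\psi_j\psi_j^\top\preceq I$.

Each singular value $s$ of $gP_j$ contributes $s\min\{1,2^js/\theta\}\ge s-2^{-j}\theta$ to $\langle g,\psi_j(g)\rangle$. Summing, and using $\|g\|_*\le\sum_j\|gP_j\|_*$, gives
$$\langle g,\psi(g)\rangle\ge\ell^{-1/2}(\|g\|_*-\ell\theta).\tag{3}$$
The difference $\psi_j(g)-\psi_j(g')$ has rank at most $2^j$, and $\Pi$ is nonexpansive. Its nuclear norm is thus at most
$$2^{3j/2}\theta^{-1}\|(g-g')P_j\|_{\rm F}\le\sqrt\Xi\,\theta^{-1}\|(g-g')P_j\|_{\Lambda^{-1}}.$$
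By Cauchy–Schwarz over $j$,
$$\|\psi(g)-\psi(g')\|_*\le\sqrt\Xi\,\theta^{-1}\|g-g'\|_{\Lambda^{-1}}.\tag{4}$$

**Tracking the comparator.** Let $g_t=\nabla f(W_t)$, $\xi_t=G_t-g_t$ and $Y_t=\psi(g_t)$. The optimality condition for the projection gives
$$\gamma\langle G_t,Y_t-M_t\rangle\le\langle M_t-M_{t-1},Y_t\rangle-\tfrac12\big(\|M_t\|_{\rm F}^2-\|M_{t-1}\|_{\rm F}^2+\|M_t-M_{t-1}\|_{\rm F}^2\big).$$
Both $Y_t$ and $M_{t-1}$ are fixed before $G_t$ is drawn, so $\mathbb E\langle\xi_t,Y_t-M_{t-1}\rangle=0$. Also,
$$\langle\xi_t,M_t-M_{t-1}\rangle\le\tfrac\gamma2\|\xi_t\|_{\rm F}^2+\tfrac1{2\gamma}\|M_t-M_{t-1}\|_{\rm F}^2 .$$
Summing over $t$, we obtain
$$\mathbb E\sum_{t<T}\langle g_t,Y_t-M_t\rangle\le\frac{\gamma\sigma^2T}2+\frac1\gamma\,\mathbb E\sum_{t<T}\langle M_t-M_{t-1},Y_t\rangle .$$
By summation by parts and $\|M_t\|_{\rm op}\le1$, the last sum is at most
$$\|Y_0\|_*+2\sum_{t<T-1}\|Y_{t+1}-Y_t\|_*\le\frac{\sqrt{2\Xi\Delta}+2T\eta\Gamma}\theta .$$
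Here we used (4), $\psi(0)=0$, and the bounds $\|g_0\|_{\Lambda^{-1}}\le\sqrt{2\Delta}$ and $\|g_{t+1}-g_t\|_{\Lambda^{-1}}\le\eta\sqrt\tau$.

**Descent.** Lemma A.1 gives $\sum_{t<T}\langle g_t,M_t\rangle\le\Delta/\eta+T\eta\tau/2$. Together with (3),
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|_*\le\ell\theta+\sqrt\ell\left(\frac\Delta{\eta T}+\frac{\eta\tau}2+\frac{\gamma\sigma^2}2+\frac{2\eta\Gamma}{\gamma\theta}+\frac{\sqrt{2\Xi\Delta}}{\gamma\theta T}\right).$$
Set
$$\epsilon_1=\frac\epsilon{6\sqrt\ell},\qquad\theta=\frac\epsilon{6\ell},\qquad\gamma=\frac{\epsilon_1}{\sigma^2},\qquad\eta=\frac{\epsilon_1\gamma\theta}{2\Gamma}.$$
Let $T\ge\Delta/(\eta\epsilon_1)=2\cdot6^4\ell^{5/2}\Gamma\sigma^2\Delta\epsilon^{-4}$. Each of the five terms in parentheses is then at most $\epsilon_1$. For the second, use $\gamma\theta\le1$ and $\tau\le2\Gamma$. The fifth is at most $\epsilon_1^2/\sqrt{2\tau\Delta}\le\epsilon_1$. The total is at most $\epsilon$. ∎

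### B.2 Proof of Theorem 4.5

**Rescaling.** Let $\epsilon_1=\epsilon/C_0$ for a large absolute constant $C_0$. Replace $f$ by $X\mapsto(S_0/\epsilon_1)^2f(\epsilon_1X/S_0^2)$, and average $\lceil\sigma^2/\epsilon_1^2\rceil$ samples per query. Gradients are divided by $\epsilon_1$. The new problem has $S\le1$, $\sigma\le1$ and gap bound $S_0^2\Delta/\epsilon_1^2$.

In these units, Algorithm 3 takes $T=r^5J\le\Delta+r^5$ steps and makes $O(r^{14}\log(2r))$ further queries. It suffices to prove $\mathbb E\|\nabla f(\widehat W)\|_*\le C_0$.

**Few steps are bad.** Call a step *bad* if it violates (2) for the current $A$. With probability at least $1-r^{-3}$, all $r^5$ applications of Lemma A.4 succeed. On this event $\Lambda+r^{-2}I$ is always feasible. Its square root has trace at most $2$, so every $\widehat H$ is accepted.

On the same event, suppose the selected step is bad. Part 2 of Lemma A.4 shows that the next matrix $A'$ satisfies $A'\not\preceq4A$. The quantity $\operatorname{tr}A^{1/2}$ is nondecreasing and stays in $[1,2]$, so by Lemma A.3 this happens at most $8r^2$ times.

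The expected number of selected bad steps is therefore at most $8r^2+r^5r^{-3}=9r^2$. Selection is uniform within each completed epoch, so the expected number of all bad steps is at most $9r^2J$. The left side of (2) never exceeds $\frac12\|D\|_{\rm F}^2\le r^3$. Summing the changes in $f$ gives
$$-\Delta\le\sum_{t<T}\mathbb E\big[\langle\nabla f(W_t),D_t\rangle+3\|D_t\|_{A_t}^2\big]+11T.\tag{5}$$

**One step.** Condition on the past. Write $g=\nabla f(W)$, $\xi=G-g$ and $y=\|g\|_{A^{-1/2}}$. Since $A\succeq r^{-2}I$ and $\operatorname{tr}A^{1/2}\le2$,
$$\|g\|_{\rm F}\le\|g\|_*\le\sqrt2\,y,\qquad\|gA^{-1/2}\|_{\rm F}\le\sqrt r\,y .$$
Let $\chi(G)=\min\{1,4\sqrt r/\|G\|_{\rm F}\}$ and $\bar\chi=\mathbb E\chi(G)$. The map $\chi$ is $1/(4\sqrt r)$-Lipschitz, so
$$\|\mathbb E[\chi(G)\xi]\|_{\rm F}=\|\mathbb E[(\chi(G)-\chi(g))\xi]\|_{\rm F}\le1/(4\sqrt r).$$
It follows that
$$\mathbb E\langle g,D\rangle\le-\frac{\bar\chi y^2-y/4}{24},\qquad\mathbb E\|D\|_A^2\le\frac{4\bar\chi y^2+2}{576}.$$
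Since $\chi(G)\ge4/(4+\|G\|_{\rm F})$, Jensen's inequality gives $\bar\chi\ge4/(5+2y)$. Hence $\bar\chi y^2\ge y-5/2$, and
$$\mathbb E\big[\langle g,D\rangle+3\|D\|_A^2\big]\le-\frac1{24}\Big(\frac{\bar\chi y^2}2-\frac y4-\frac14\Big)\le-\frac{y-6}{96}.$$
Insert this in (5) and use $T\ge\Delta$. The average of $\mathbb Ey_t$ is at most $6+96\cdot12$, which proves the claim. ∎

## C Lower Bounds

After an orthogonal change of columns, we may assume that $\Lambda$ is diagonal. Block matrices are padded with zero rows where needed.

### C.1 Proof of Theorem 4.1

Write $\alpha=1-\beta$, $\epsilon_1=2\epsilon$ and $p=4\epsilon_1^2/(r\sigma^2)$. Let $W^1,W^2,W^3$ be the first three $r\times r$ blocks of $W$.

**Case 1: $pB\le\alpha/512$.** Let $u=\operatorname{tr}(W^1)/r$ and $f(W)=F(u)$, where
$$F'(u)=\min\{\epsilon_1,\max\{0,\epsilon_1+r\lambda_ru\}\}.$$
Since $\|I/r\|_{\Lambda^{-1}}^2\le1/(r\lambda_r)$, the function $f$ is $\Lambda$-smooth. Its gap is $\epsilon_1^2/(2r\lambda_r)\le\Delta$. The oracle returns
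$$\big(F'(u)+2\epsilon_1(\zeta/p-1)\big)\,e_1\otimes I/r,\qquad\zeta\sim\operatorname{Bernoulli}(p),$$
which has variance at most $\sigma^2$.

Let $N_s$ count the successes in batch $s$. As long as $u$ has remained nonnegative, the momentum is $\epsilon_1(y_t-1)\,e_1\otimes I/r$, where
$$y_t=\frac2{pB}\Big(\beta^tN_0+\alpha\sum_{s=1}^t\beta^{t-s}N_s\Big).$$
Then $u$ increases by $\eta$ if $y_t<1$, and otherwise decreases by at most $\eta$.

For i.i.d. nonnegative variables, the maximal ergodic inequality says that the supremum of the running means exceeds four times the mean with probability at most $1/4$. Also $\Pr(N_0\ne0)\le1/512$. So with probability greater than $1/2$, we have $N_0=0$ and $\sum_{s=1}^tN_s\le4pBt$ for all $t$. On this event, using $\sqrt{N_s}\le N_s$ and $1-\sqrt\beta\ge\alpha/2$,
$$\#\{1\le s\le t:y_s\ge1\}\le\sum_{s=1}^t\sqrt{y_s}\le\sqrt{\frac{2\alpha}{pB}}\cdot\frac2\alpha\cdot4pBt\le\frac t2 .$$
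By induction, $u$ stays nonnegative forever. Thus $\|\nabla f(W_t)\|_*=2\epsilon$ for all $t$ on this event.

**Case 2: $pB>\alpha/512$.** The hypothesis on $BT$ now implies $\alpha T\le c'\tau\Delta/\epsilon^2$, where $c'$ can be made as small as we wish. Take the largest such $T$ and use exact gradients.

Let $f(W)=F(x)$, where $x\in\mathbb R^3$ has coordinates $x^{(i)}=\operatorname{tr}(W^i\Lambda)/\tau$. Then $\|x\|^2\le\|W\|_\Lambda^2/\tau$ and $\nabla f=\nabla F\otimes\Lambda/\tau$. Hence $f$ is $\Lambda$-smooth if $F$ is $\tau$-smooth, and $\|\nabla f\|_*=\|\nabla F\|$. The polar factor of $v\otimes\Lambda$ is $(v/\|v\|)\otimes I$. With $g_t=\nabla F(x_t)$, Muon therefore becomes
$$v_0=g_0,\qquad v_t=\beta v_{t-1}+\alpha g_t,\qquad x_{t+1}=x_t-\eta v_t/\|v_t\| .$$

We prescribe $g_0,\dots,g_T$, let this recursion determine the points, and apply Lemma A.2 with $\kappa=\tau/8$. Put $\omega=\kappa\eta/(4\epsilon_1)$.

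If $\omega>1$, take $g_t=\epsilon_1e_3$ and $F_t=0$. The lemma applies because distinct points are more than $4\epsilon_1/\kappa$ apart.

If $\omega<\alpha$, take $g_t=\epsilon_1e_3$ and $F_t=-\epsilon_1\eta t$. These data come from a linear function, and $F_0-F_t\le4\epsilon_1^2\alpha T/\kappa$.

If $\alpha\le\omega\le1$, identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and take
$$g_t=\epsilon_1\big(e^{i\omega t},\,(1-\omega)^t+4\alpha/\omega\big),\qquad F_{t+1}=F_t+\langle g_{t+1},x_{t+1}-x_t\rangle .$$
Summing a geometric series gives
$$\alpha\Big|\sum_{s=1}^t\beta^{t-s}e^{i\omega s}\Big|\le\frac{2\alpha}{\sin\omega}\le\frac{4\alpha}\omega .$$
So the complex component of $v_t$ has modulus at most $\epsilon_1(\beta^t+4\alpha/\omega)$, while the real component is at least this large. Hence $\|x_s-x_t\|\ge\eta|s-t|/\sqrt2$. Also $\|g_{t+1}-g_t\|\le2\epsilon_1\omega=\kappa\eta/2$. Summing along the path verifies both hypotheses of Lemma A.2.

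The same sums give $\|v_t-\beta^tg_0\|\le9\epsilon_1\alpha/\omega$. Write $\|v_t\|=\beta^t\|g_0\|+\delta_t$, so that $\delta_0=0$ and $|\delta_t|\le9\epsilon_1\alpha/\omega$. Since $\alpha g_{s+1}=v_{s+1}-\beta v_s$,
$$F_0-F_t\le\frac\eta\alpha\sum_{s<t}\big(\|v_{s+1}\|-\beta\|v_s\|\big)=\frac\eta\alpha\Big(\delta_t+\alpha\sum_{s<t}\delta_s\Big)\le\frac{36\epsilon_1^2(1+\alpha T)}\kappa .$$

In all three subcases, $\epsilon_1\le\|g_t\|\le6\epsilon_1$. Lemma A.2 gives a $\tau$-smooth $F$ with gap at most $C\epsilon^2(1+\alpha T)/\tau\le\Delta$. On this function, every gradient up to time $T$ has norm at least $2\epsilon$. ∎

### C.2 Proof of Theorem 4.3

**The instance.** Choose $k$ with $k^3\lambda_k=\Xi$, and let $\tau_k=\sum_{l\le k}\lambda_l$. Then
$$\tau-\tau_k\le\Xi\sum_{l>k}l^{-3}\le k\lambda_k/2\le\tau_k/2 .$$
Put $K=\lceil\sqrt{\tau_k/(k\lambda_k)}\,\rceil$. Since $\tau\le1.21\,\Xi$, we have $K\le2k$.

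Split the first $dk$ rows of $W$ into $k\times r$ blocks $W^1,\dots,W^d$, and define
$$z_i=\frac1{\tau_k}\sum_{l\le k}\lambda_lW^i_{ll},\qquad u_i=\frac1k\sum_{l\le k}W^i_{ll}.$$
By Cauchy–Schwarz, $\|z\|^2\le\|W\|_\Lambda^2/\tau_k$ and $\|u\|^2\le\|W\|_\Lambda^2/(k\lambda_k)$. Hence
$$K\|z\|^2+\|u\|^2/K\le3\|W\|_\Lambda^2/\sqrt{k\lambda_k\tau_k}.$$
With $\mathcal F$ from Lemma A.5, set
$$f(W)=\mu\rho^2\mathcal F(z/\rho,u/\rho),\qquad\mu=c_1\sqrt{k\lambda_k\tau_k},\qquad\rho=44\epsilon/\mu .$$
For a small absolute $c_1$, property (b) makes $f$ $\Lambda$-smooth. Note that $k\mu\ge c\Gamma$.

Take $N=\lfloor c_2\mu\Delta/(K\epsilon^2)\rfloor$ with $c_2$ small. By (a), the gap is at most $\Delta$. The hypothesis on $\epsilon$ ensures $N\ge K^5$, and we have $d\ge c_2\mu\Delta/\epsilon^2$.

Let $E=[I_k\ \ 0]\in\mathbb R^{k\times r}$. At $W=\rho x\otimes E$ we have $z=u=\rho x$, so (c) gives
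$$\nabla f(W)=44\epsilon\,\nabla\phi(x)\otimes E/k,\qquad\|\nabla f(W)\|_*=44\epsilon\|\nabla\phi(x)\| .\tag{6}$$

**The oracle.** For any $W$, let $x=u/\rho$, and let $q$ be the last index with $x_q\ne0$, or $0$ if there is none. The oracle returns
$$\nabla f(W)+(\zeta/p-1)\,44\epsilon\,\partial_{q+1}\phi(x)\,e_{q+1}\otimes E/k,\qquad\zeta\sim\operatorname{Bernoulli}(p),$$
with no noise when $q=d$. It is unbiased. By (d), its variance is at most $\sigma^2$ for $p=\min\{1,C\epsilon^2/(k\sigma^2)\}$.

**The iterates.** Suppose every sample so far has the form $g\otimes E$, with $g$ supported on the first $j$ coordinates. These samples are fixed by $X\mapsto UXV^\top$ for
$$U=\operatorname{diag}(I_j\otimes O,\pm I),\qquad V=\operatorname{diag}(O,\pm I),$$
where $O$ is any orthogonal $k\times k$ matrix and the two signs are independent. By equivariance, the next query is fixed as well.

The signs force it to vanish outside its first $jk$ rows and first $k$ columns. Each remaining block commutes with every $O$, so it is a multiple of $I_k$. The query is therefore $\rho x\otimes E$ with $x$ supported on the first $j$ coordinates. By (6) and (d), the next sample again has the form $g\otimes E$. Its support extends to coordinate $j+1$ only if $\zeta=1$, and never further.

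If $T\le d/(2p)$, Markov's inequality shows that fewer than $d$ successes occur with probability at least $1/2$. On this event, all of $W_0,\dots,W_T$ have $x_d=0$. By (e) and (6), their gradients have nuclear norm at least $4\epsilon$. Finally,
$$d/(2p)\ge c\,k\mu\,\sigma^2\Delta\epsilon^{-4}\ge c\,\Gamma\sigma^2\Delta\epsilon^{-4}.\qquad∎$$

### C.3 Proof of Theorem 4.4

We use Theorem 3 of Arjevani et al. (2023) in its distributional form. Let $\epsilon'\le\min\{\sigma',c\sqrt{L'\Delta'}\}$. In some finite dimension, there is a distribution over $L'$-smooth functions $F$ with $F(0)-\inf F\le\Delta'$, equipped with unbiased oracles of variance at most $\sigma'^2$, with the following property. Every randomized method using at most $cL'\Delta'\sigma'^2\epsilon'^{-4}$ queries has $\mathbb E\|\nabla F(\widehat x)\|>\epsilon'$.

Keep the indices $j$ with $\sqrt{\lambda_j}\ge S/(2r)$. The sum $S'$ of $\sqrt{\lambda_j}$ over these indices is at least $S/2$. Put $w_j=\sqrt{\lambda_j}/S'$, and draw independent hard instances $F_j$ with parameters
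$$L_j=\lambda_j,\qquad\Delta_j=w_j\Delta,\qquad\sigma_j^2=w_j\sigma^2,\qquad\epsilon_j=w_j\epsilon .$$
The cited theorem applies, because $\epsilon_j\le\sigma_j$ and $L_j\Delta_j/\epsilon_j^2\ge S^2\Delta/(4r\epsilon^2)$.

Give each $j$ its own block of rows, and let $x^j$ be the part of column $j$ of $W$ in that block. Define $f(W)=\sum_jF_j(x^j)$, with the corresponding sum of oracles. The gaps add up to at most $\Delta$, and the variances to at most $\sigma^2$. Moreover,
$$\|\nabla f(W)-\nabla f(W')\|_{\Lambda^{-1}}^2\le\sum_j\lambda_j\|x^j-x'^j\|^2\le\|W-W'\|_\Lambda^2 .$$
The components occupy disjoint rows and columns, so $\|\nabla f\|_*=\sum_j\|\nabla F_j\|$.

A method for $f$ yields a method for any one $F_j$ with the same number of queries, by simulating the other components. For every retained $j$,
$$L_j\Delta_j\sigma_j^2\epsilon_j^{-4}=S'^2\sigma^2\Delta\epsilon^{-4}.$$
With at most $cS^2\sigma^2\Delta\epsilon^{-4}$ samples, we therefore have $\mathbb E\|\nabla f(\widehat W)\|_*>\sum_j\epsilon_j=\epsilon$ on average over the random instance. The same inequality then holds for some fixed instance. ∎
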